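# Attracting zigzags of a least-change quasi-Newton method based on a weak secant relation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies the least-change inverse Hessian update for the weak secant relation $s^THy=s^Ts$ of Lim and Leong, when the matrix is kept between iterations instead of being reset. We ask whether the method converges superlinearly from almost every initial pair $(x_0,H_0)$, and show that it does not. Let $x^*$ be a minimizer near which the Hessian is Lipschitz continuous, and let the Hessian $G$ at $x^*$ be positive definite with condition number $\kappa$. If $\kappa\ge100$, there is an open set of initial pairs from which the method with Armijo backtracking takes unit steps, keeps its matrices positive definite and converges only linearly. The ratio of successive function errors then tends to a limit above $1-23/\kappa$. If $G$ has three eigenvalues separated by factors of at least 3000, open sets of linear convergence exist in every neighborhood of $(x^*,G^{-1})$. Two variables do not suffice for the second statement: on a strictly convex quadratic in the plane, almost every pair with $H_0$ near $G^{-1}$ gives termination or Q-superlinear convergence.

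**Keywords:** Quasi-Newton methods; Weak secant relations; Least-change updates; Rate of convergence; Armijo line search

## 1 Introduction

We consider the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n,\quad n\ge2,\tag{1.1}$$

and iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\tag{1.2}$$

where $g_k=\nabla f(x_k)$ and the symmetric matrix $H_k$ approximates the inverse Hessian. The step length is obtained by backtracking until the condition of Armijo [2],

$$f(x_k+\alpha_kd_k)\le f(x_k)+c\,\alpha_kg_k^Td_k,\tag{1.3}$$

is met. Throughout, $c\in(0,1/2)$ is fixed. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, classical updates impose the secant equation

$$H_{k+1}y_k=s_k.\tag{1.4}$$

Minimizing $\|H_{k+1}-H_k\|_F$ over symmetric matrices subject to (1.4) gives an update of Greenstadt [8]. Under standard assumptions, this method converges Q-superlinearly with unit steps from every pair $(x_0,H_0)$ close enough to the minimizer and its inverse Hessian (Broyden, Dennis and Moré [4], Dennis and Walker [6]).

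Dennis and Wolkowicz [7] replaced (1.4) by the scalar equation

$$y_k^TH_{k+1}y_k=y_k^Ts_k,\tag{1.5}$$

and related conditions are used in diagonal updating (Nazareth [13], Zhu et al. [14]). Lim and Leong [12] proposed a second weak relation,

$$s_k^TH_{k+1}y_k=s_k^Ts_k.\tag{1.6}$$

They mention the full-matrix least-change methods as their starting point, but analyze only memoryless versions, in which $H_k$ is reset to a multiple of the identity before each update.

This raises the question of what the reset throws away. *If the matrix is kept, does (1.6) give superlinear convergence, at least from almost every start?* There is reason to expect so. On a quadratic, no update increases the distance to the inverse Hessian. Moreover, one scalar measurement per iteration is enough to learn a Hessian when the directions are random (Leventhal and Lewis [10]).

We show that the answer is negative. The method can fall into a zigzag with orthogonal consecutive steps, along which (1.6) already holds and the matrix stops changing. Such zigzags are easy to write down. The main point is that they can attract all nearby initial data. Under the local smoothness conditions of Assumption 3.1, we prove the following.

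- Whenever the Hessian at the minimizer has condition number $\kappa\ge100$, there is an open set of pairs $(x_0,H_0)$ on which the ratio of successive function errors tends to a limit in $(1-23/\kappa,1)$ (Theorem 3.1). Each further digit then costs at least of order $\kappa$ iterations, as in the worst case of steepest descent.
- Whenever that Hessian has three eigenvalues separated by factors of at least 3000, open sets of linear convergence occur arbitrarily close to the minimizer and its inverse Hessian (Theorem 3.2). The local superlinear convergence theorem for (1.4) therefore fails for (1.6), even if a set of measure zero is discarded.
- Dimension three is the smallest in which this local failure can occur on a quadratic (Theorem 3.3).

In these statements $H_0$ is part of the initial data. Nothing is claimed for the particular choice $H_0=I$.

We know of no earlier rate analysis of this update. The closest results concern the method of Barzilai and Borwein [3], whose long step is the multiple of the identity satisfying (1.6). For each $n\ge4$, Li, Jiang and Hong [11] construct an open set of quadratics, with open sets of starting points, on which that method is not superlinear. They use an attracting periodic orbit of the normalized iteration. We use the same general device, which is related to Akaike's analysis [1] of the zigzags of steepest descent. Here the state includes a full matrix and the periodic orbits form a manifold. Our conclusions also cover nonquadratic functions and every Hessian satisfying the stated inequalities.

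Section 2 derives the update and describes its zigzags. Section 3 contains the convergence analysis, Sect. 4 gives two explicit examples, and Sect. 5 concludes.

## 2 The weak secant update without restart

We omit the subscript $k$ where possible. Among symmetric matrices, (1.6) defines a hyperplane with normal $sy^T+ys^T$. Projecting $H$ onto it in the Frobenius norm gives

$$H_+=H+\frac{s^Ts-s^THy}{\|s\|^2\|y\|^2+(s^Ty)^2}\,(sy^T+ys^T).\tag{2.1}$$

For $H=\theta I$ this is formula (2.13) of [12].

**Algorithm 2.1**

Step 1. *Choose $x_0$, a symmetric positive definite $H_0$ and $\tau\in(0,1)$. Set $k=0$.*

Step 2. *If $g_k=0$, stop. Otherwise set $d_k=-H_kg_k$.*

Step 3. *Let $\alpha_k$ be the first of $1,\tau,\tau^2,\dots$ that satisfies (1.3), and set $x_{k+1}=x_k+\alpha_kd_k$.*

Step 4. *Compute $H_{k+1}$ by (2.1), increase $k$ by one and go to Step 2.*

The update need not preserve positive definiteness. This is so even in its memoryless form, contrary to inequality (3.26) of [12]: the data $H=I$, $s=(1,0)^T$, $y=(0.01,0.1)^T$ give an indefinite matrix. In all runs considered below, however, every $H_k$ is positive definite, so a safeguard against indefiniteness would never act.

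For the rest of this section let $f(x)=\frac12x^TGx$ with $G$ positive definite, and take unit steps. The hyperplane contains $G^{-1}$, so

$$\|H_+-G^{-1}\|_F^2=\|H-G^{-1}\|_F^2-\|H_+-H\|_F^2.\tag{2.2}$$

Put $A=I-HG$ and

$$K(s)=(ss^TG+Gss^T)G,\qquad N(s)=\|s\|^2\|Gs\|^2+(s^TGs)^2.$$

Then $x_+=Ax$, $s=(A-I)x$ and $A_+=A-(s^TAs)K(s)/N(s)$. The next step is

$$(A_+-I)Ax=As-(A_+-A)(I-A)^{-1}As.$$

To treat small $A$, we write $A=\mu B$. Here $B$ belongs to the space $\mathcal B$ of matrices for which $GB$ is symmetric; such matrices are diagonalizable with real eigenvalues. Let $[s]$ denote the line spanned by $s$. The iteration induces the map $\Phi_\mu([s],B)=([s_+],B_+)$, where

$$B_+=B-\frac{s^TBs}{N(s)}K(s),\qquad s_+=Bs+\mu\,\frac{s^TBs}{N(s)}K(s)(I-\mu B)^{-1}Bs.\tag{2.3}$$

This map is smooth wherever $I-\mu B$ is invertible and $s_+\neq0$, including at $\mu=0$.

**Definition 2.1** A *zigzag* is a triple $(p,q,B)$ with $B\in\mathcal B$ and

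$$Bp=q,\qquad Bq=p,\qquad p^Tq=0,\qquad p^TGp=1,$$

such that the eigenvalues $\pm1$ of $B$ are simple and any other eigenvalues lie in $(-1,1)$. We write $\beta=p^TGq$ and $Z_*=([p],B)$.

For a zigzag, $q^TGq=p^TGB^2p=1$, and hence $|\beta|<1$. For $0\le\mu<1$, the map $\Phi_\mu$ interchanges $([p],B)$ and $([q],B)$. Thus $Z_*$ is a fixed point of $\Psi_\mu=\Phi_\mu\circ\Phi_\mu$.

**Lemma 2.1** *The point $Z_*$ lies on a smooth manifold $\mathcal C$ of codimension $n$ consisting of fixed points of $\Psi_\mu$. Each $([s],B')\in\mathcal C$ satisfies $s^TB's=0$ and $(B')^2s=\ell^2s$, where $\ell>0$ depends continuously on the point and equals 1 at $Z_*$.*

*Proof* For $B'\in\mathcal B$ near $B$, let $\ell_\pm$ be the eigenvalues near $\pm1$, and let $r_\pm$ be corresponding unit eigenvectors. These depend smoothly on $B'$. The eigenvectors $p\pm q$ of $B$ have equal length, so we may arrange that $[r_++r_-]=[p]$ at $B'=B$.

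The equation $\ell_++\ell_-=0$ defines a smooth hypersurface of $\mathcal B$, since its left side has derivative 2 in the direction $I$. On this hypersurface put $s=r_++r_-$. Then $B's=\ell_+(r_+-r_-)$ is orthogonal to $s$, and $(B')^2s=\ell_+^2s$. By (2.3), $([s],B')$ is fixed by $\Psi_\mu$. These points form a manifold of codimension $1+(n-1)=n$. □

## 3 Convergence analysis

**Assumption 3.1**

1. The function $f$ is twice continuously differentiable near a point $x^*$ with $\nabla f(x^*)=0$.
2. The matrix $G=\nabla^2f(x^*)$ is positive definite. Its condition number is denoted by $\kappa$.
3. The Hessian of $f$ is Lipschitz continuous near $x^*$.

We call a run of Algorithm 2.1 *linear with ratio* $\varrho\in(0,1)$ if it is infinite, every $H_k$ is positive definite, every $\alpha_k$ equals 1, $x_k\to x^*$, and

$$\lim_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}=\varrho.$$

For such a run $\|x_k-x^*\|^{1/k}\to\sqrt\varrho$, so the convergence is neither Q- nor R-superlinear.

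We first linearize the iteration at a zigzag. Let $p_k=p$ for even $k$ and $p_k=q$ for odd $k$. Let $P$ be the orthogonal projector onto $\{p,q\}^\perp$. Define the following sequences of period two:

$$N_k=N(p_k),\qquad \rho_k=\frac{\|p_k\|^2}{\|p_{k+1}\|^2},\qquad \eta_k=PGp_k,$$

$$\theta_k=\frac{\|p_k\|^2\,p^TG^2q+\beta}{N_k},\qquad \Gamma_k=\frac{1+\mu\theta_k}{1-\mu^2}.$$

For scalars $t_k$ and vectors $\zeta_k\in\{p,q\}^\perp$, consider the recurrence

$$t_{k+2}=\Big[(1+\rho_k)\Gamma_{k+1}-\frac{\beta^2}{N_{k+1}}\Big]t_{k+1}-(1+\rho_k)\Gamma_kt_k-p_k^TB\zeta_k,\tag{3.1}$$

$$\zeta_{k+1}=PB\zeta_k+\frac{t_k}{N_k}\eta_k+\frac{\beta t_{k+1}}{N_{k+1}}\eta_{k+1}+\frac{\mu(\beta+\mu)}{1-\mu^2}\,\frac{t_k-t_{k+2}}{N_k}\eta_k.\tag{3.2}$$

Let $M_\mu$ be the linear map $(t_0,t_1,\zeta_0)\mapsto(t_2,t_3,\zeta_2)$. It acts on a space of dimension $n$ and is continuous in $\mu\in[0,1)$.

**Lemma 3.1** *The derivative of $\Psi_\mu$ at $Z_*$ has an invariant subspace $\mathcal U$ of dimension $n$ on which it is similar to $M_\mu$.*

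*Proof* Put $K_k=K(p_k)$, so that $K_kv=p_k(p_k^TG^2v)+Gp_k(p_k^TGv)$. Then

$$\begin{gathered}p_k^TK_kp_k=N_k,\qquad p_k^TK_kp_{k+1}=N_k\theta_k,\qquad p_k^TK_{k+1}p_k=\beta^2,\\ PK_kp_k=\eta_k,\qquad PK_kp_{k+1}=\beta\eta_k.\end{gathered}\tag{3.3}$$

Since $N_k\ge2>\beta^2$, the matrices $K_0$ and $K_1$ are linearly independent.

Represent states near $([p_k],B)$ as $([p_k+\xi_k],B+C_k)$, where

$$\xi_k=\phi_k\frac{p_{k+1}}{\|p_{k+1}\|^2}+\zeta_k,\qquad \zeta_k\in\{p,q\}^\perp.$$

To first order, the quantity $s^TBs$ in (2.3) equals

$$a_k=\phi_k+p_k^T(B\xi_k+C_kp_k)=(1+\rho_k)\phi_k+p_k^TB\zeta_k+p_k^TC_kp_k.\tag{3.4}$$

The linearized matrix update is $C_{k+1}=C_k-a_kK_k/N_k$. Because $(I-\mu B)^{-1}Bp_k=(p_{k+1}+\mu p_k)/(1-\mu^2)$, the vector $\xi_{k+1}$ is the component orthogonal to $p_{k+1}$ of

$$B\xi_k+C_kp_k+\frac{\mu a_k}{(1-\mu^2)N_k}K_k(p_{k+1}+\mu p_k).\tag{3.5}$$

Taking the inner product with $p_k$ and using (3.3) and (3.4), we obtain $\phi_{k+1}=\Gamma_ka_k-\phi_k$.

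Now consider the perturbations with arbitrary $\zeta_k$ and

$$C_k=\frac{t_k}{N_k}K_k+\frac{t_{k+1}}{N_{k+1}}K_{k+1},\qquad \phi_k=\Gamma_kt_k-\Gamma_{k+1}t_{k+1}.\tag{3.6}$$

They form a subspace of dimension $n$. With $t_{k+2}=t_k-a_k$, the formulae for $C_{k+1}$ and $\phi_{k+1}$ show that (3.6) holds again with $k+1$ in place of $k$. Substituting (3.6) into (3.4) gives (3.1), and applying $P$ to (3.5) gives (3.2). We take for $\mathcal U$ the subspace (3.6) with $k=0$. □

For $G=I$, (3.1) reads $t_{k+2}=2(t_{k+1}-t_k)/(1-\mu^2)$, which is unstable. The stable zigzags found below are therefore an effect of ill-conditioning.

The next lemma passes from the linearization to the actual algorithm. Its second half is the usual argument for a normally attracting manifold (see Hirsch, Pugh and Shub [9]), which we give directly.

**Lemma 3.2** *Let Assumption 3.1 hold, let $(p,q,B)$ be a zigzag for $G$, and let $0<\mu<1$. Suppose that $M_\mu$ has spectral radius less than 1 and that*

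$$(1-c)\,\frac{1+\mu\beta}{1-\mu^2}>\frac12.\tag{3.7}$$

*Put $H_*=(I-\mu B)G^{-1}$. For every $\varepsilon>0$ there is a nonempty open set of pairs $(x_0,H_0)$, within distance $\varepsilon$ of $(x^*,H_*)$, from which the run is linear with a ratio within $\varepsilon$ of $\mu^2$.*

*Proof* Take $x^*=0$ and write $\|x\|_G=(x^TGx)^{1/2}$. Attach to each iterate the state $Z_k=([d_k],B_k)$, where $B_k=(I-H_kG)/\mu$. Fix $\bar\mu\in(\mu,1)$.

Suppose that $Z_k$ is close enough to $Z_*$ or to $\Phi_\mu(Z_*)$, and that $x_k\ne0$ is small enough. We claim that $H_k$ is positive definite, that $\alpha_k=1$, and that

$$0<\|x_{k+1}\|_G\le\bar\mu\|x_k\|_G,\qquad Z_{k+1}=\Phi_\mu(Z_k)+O(\|x_k\|)\tag{3.8}$$

in local coordinates, with a uniform constant.

The matrix $H_k$ is close to $H_*$, which is positive definite because the eigenvalues of $H_*G$ lie in $[1-\mu,1+\mu]$. Since $g_k=Gx_k+O(\|x_k\|^2)$, the lengths of $d_k$ and $x_k$ are comparable, and

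$$x_k=-(I-\mu B_k)^{-1}d_k+O(\|x_k\|^2),\qquad x_k+d_k=\mu B_kx_k+O(\|x_k\|^2).\tag{3.9}$$

The direction of $x_k$ is thus close to the plane spanned by $p$ and $q$, on which $B$ preserves $\|\cdot\|_G$. Hence $\|x_k+d_k\|_G/\|x_k\|_G$ is close to $\mu$.

Next,

$$f(x_k+d_k)-f(x_k)-c\,g_k^Td_k=-(1-c)d_k^TH_k^{-1}d_k+\tfrac12d_k^TGd_k+O(\|d_k\|^3).$$

We have $p^TH_*^{-1}p=q^TH_*^{-1}q=(1+\mu\beta)/(1-\mu^2)$. By (3.7) the right side is negative, so $\alpha_k=1$.

Finally, $y_k=Gs_k+O(\|s_k\|^2)$, and (2.1) is smooth and unchanged by a common scaling of $s$ and $y$. Therefore $H_{k+1}$ differs by $O(\|x_k\|)$ from the matrix obtained on the quadratic $\frac12x^TGx$ with the same $H_k$ and $s_k$. By (3.9), $d_{k+1}$ differs by $O(\|x_k\|^2)$ from the next step on that quadratic, whose length is comparable to $\|x_k\|$. This proves the claim.

The derivative of $\Psi_\mu$ at $Z_*$ is the identity on the tangent space of $\mathcal C$ and has no eigenvalue 1 on $\mathcal U$. By Lemmas 2.1 and 3.1, these two spaces are complementary. Choose local coordinates $(u,w)$ centered at $Z_*$ such that $\mathcal C=\{w=0\}$ and the $w$-directions span $\mathcal U$ at $Z_*$. Choose a norm for $w$ in which the derivative is a strict contraction on $\mathcal U$.

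Since $\Psi_\mu(u,0)=(u,0)$, the mean value theorem and (3.8) give constants $\vartheta<1$ and $C$ such that

$$\|w_{k+2}\|\le\vartheta\|w_k\|+C\|x_k\|,\qquad \|u_{k+2}-u_k\|\le C(\|w_k\|+\|x_k\|)$$

whenever $Z_k$ lies in a small ball about $Z_*$ and $x_k$ is small. While the even states remain in this ball, $\|x_k\|_G$ decreases geometrically. Summing the inequalities then bounds both $\sum\|w_{2j}\|$ and $\sum\|u_{2j+2}-u_{2j}\|$ by a fixed multiple of $\|w_0\|+\|x_0\|$.

By induction, if $\|u_0\|+\|w_0\|+\|x_0\|$ is small enough, the even states never leave the ball. They converge to a point $([s],B_\infty)\in\mathcal C$, which can be made as close to $Z_*$ as we wish. The odd states converge to $([B_\infty s],B_\infty)$.

By (3.9), the directions of $x_k$ approach the plane spanned by $s$ and $B_\infty s$. On this plane $B_\infty^2=\ell^2I$, so $\|B_\infty x\|_G=\ell\|x\|_G$ there. Consequently $\|x_{k+1}\|_G/\|x_k\|_G\to\mu\ell$. Since $f(x)-f(0)=\frac12\|x\|_G^2+O(\|x\|^3)$, the run is linear with ratio $\mu^2\ell^2$.

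The strict smallness conditions, together with $x_0\ne0$, define an open set of pairs. This set contains $(t(p+\mu q),H_*)$ for all small $t>0$, because then $d_0=-t(1-\mu^2)p+O(t^2)$. □

Call a zigzag *planar* if the span of $p$ and $q$ is invariant under $G$ and $B$ vanishes on its orthogonal complement. In that case

$$Gp_k=\frac{p_k}{\|p_k\|^2}+\beta\frac{p_{k+1}}{\|p_{k+1}\|^2},\qquad \eta_k=0,\qquad N_k=2+\beta^2\rho_k,\qquad N_k\theta_k=\beta(2+\rho_k).$$

Set

$$\Delta_k=(1+\rho_k)\Gamma_k,\qquad \omega_k=\frac{\beta^2\rho_k}{N_k}.$$

Since $\rho_0\rho_1=1$, (3.1) becomes $t_{k+2}=\rho_k(\Delta_{k+1}-\omega_{k+1})t_{k+1}-\Delta_kt_k$, and (3.2) gives $\zeta_{k+1}=0$. Hence $M_\mu$ is the direct sum of a zero block and a $2\times2$ matrix with determinant and trace

$$D=\Delta_0\Delta_1,\qquad T=(\Delta_0-\omega_0)(\Delta_1-\omega_1)-\Delta_0-\Delta_1.\tag{3.10}$$

**Theorem 3.1** *Let Assumption 3.1 hold with $\kappa\ge100$. There is a nonempty open set of pairs $(x_0,H_0)$ from which the run of Algorithm 2.1 is linear with a ratio greater than $1-23/\kappa$. This set can be chosen with $x_0$ arbitrarily close to $x^*$.*

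*Proof* Define $b\in(0,1)$ by

$$1-b^2=\frac{441\,\kappa}{20(\kappa+1)^2}<\frac{23}{\kappa}.$$

Then $b^2>0.77$. The matrix

$$\begin{pmatrix}1&-b\sqrt{20}\\-b\sqrt{20}&20\end{pmatrix}$$

has condition number $\kappa$, because the square of its trace divided by its determinant is $(\kappa+1)^2/\kappa$. Take the plane spanned by eigenvectors for the smallest and largest eigenvalues of $G$. It has an orthonormal basis in which $G$ is a positive multiple of this matrix. Scale the two basis vectors to obtain $p$ and $q$ with $p^TGp=q^TGq=1$. Let $B$ interchange them and vanish on their orthogonal complement. This is a planar zigzag with $\rho_0=20$ and $\beta=-b$.

We use the parameter

$$v=\frac{\mu(\mu-b)}{1-\mu^2},$$

which increases from 0 to $\infty$ as $\mu$ increases from $b$ to 1. Since $(1-\mu b)/(1-\mu^2)=1+v$, condition (3.7) holds, and

$$\Gamma_k=\frac{2(1-\mu b)-\rho_kb(\mu-b)}{N_k(1-\mu^2)}=\frac2{N_k}\Big(1+v-\frac{\rho_kbv}{2\mu}\Big).$$

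Put $\sigma=1/(1+10b^2)$, so that $1/11<\sigma<0.115$. Then $\omega_0=1-\sigma$, $\omega_1=b^2/(40+b^2)$, and

$$\Delta_0=21\sigma\Big(1+v-\frac{10bv}{\mu}\Big),\qquad \Delta_1=\frac{42}{40+b^2}\Big(1+v-\frac{bv}{40\mu}\Big).\tag{3.11}$$

We restrict $v$ to $[0,v_1]$, where $v_1=2\sigma/3<0.077$, and write $\Delta_1=1+u$. On this interval,

$$\omega_1\le u<\sigma.\tag{3.12}$$

The first inequality holds because $u\ge(2-b^2)/(40+b^2)$. For the second, it suffices that $42(1+2\sigma/3)<(40+b^2)(1+\sigma)$. This is equivalent to $30b^4-54b^2+30>0$, which is true for all $b$.

At $v=0$ we have $\Delta_0>1$ and $\Delta_1>1$, so $D>1$. At $v=v_1$,

$$\frac\mu b=1+\frac{v(1-\mu^2)}{\mu b}\le1+\frac{v(1-b^2)}{b^2}<1.024.$$

Thus $10b/\mu-1>8.7$ and $\Delta_0\le21\sigma(1-5.8\sigma)$. Using (3.12) and $\sigma>1/11$, we find

$$D<21\sigma(1+\sigma)(1-5.8\sigma)\le21\sigma(1-5.3\sigma)\le\frac{21}{21.2}<1.$$

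Let $v_0$ be the largest point of $(0,v_1)$ at which $D=1$. There $\Delta_0=1/(1+u)$, and (3.10) gives

$$T=1-(2-\sigma)(1+u)-\frac{1+\omega_1}{1+u}+(1-\sigma)\omega_1<2.$$

On the other hand, (3.12) implies

$$T+2=\sigma(1+u-\omega_1)-\frac{u(1+2u-\omega_1)}{1+u}>\frac{u^2(u-\omega_1)}{1+u}\ge0.$$

Hence $|T|<2$ at $v_0$. For $v$ slightly larger than $v_0$ we therefore have $T^2<4D<4$. The two nonzero eigenvalues of $M_\mu$ are then complex conjugates of modulus $\sqrt D<1$. Since $\mu^2>b^2>1-23/\kappa$, Lemma 3.2 completes the proof. □

On this zigzag, $g_{k+1}^Ts_k/g_k^Ts_k=v/(1+v)<0.08$ for the quadratic model. The unit steps are thus nearly exact line minimizations. After shrinking the open set, they also satisfy the strong Wolfe curvature condition with any constant of at least $0.1$.

The matrices in Theorem 3.1 are poor approximations to $G^{-1}$. We now show that an accurate initial matrix need not help.

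**Theorem 3.2** *Let Assumption 3.1 hold. Suppose that $G$ has three eigenvalues, not necessarily consecutive, with*

$$\lambda_2\ge3000\lambda_1,\qquad \lambda_3\ge3000\lambda_2.$$

*Then every neighborhood of $(x^*,G^{-1})$ contains a nonempty open set of pairs $(x_0,H_0)$ from which the run of Algorithm 2.1 is linear.*

*Proof* Replacing $f$ by $f/\lambda_2$ and $H_0$ by $\lambda_2H_0$ does not change the iterates, so we assume that $\lambda_2=1$. Let $r_1,r_2,r_3$ be corresponding orthonormal eigenvectors. There is $\gamma\in(\lambda_1,1/2500)$ with

$$(\gamma-\lambda_1)(\lambda_3-\gamma)=250\gamma,$$

because the left side vanishes at $\gamma=\lambda_1$ and exceeds $499\gamma$ at $\gamma=1/2500$. Choose an orthonormal basis $e,e'$ of the span of $r_1$ and $r_3$ with $e^TGe=\gamma$. Then $Ge=\gamma e+\chi e'$, where

$$\chi^2=(\gamma-\lambda_1)(\lambda_3-\gamma)=250\gamma.$$

The vectors $r_2$, $e$ and $e'-(\chi/\gamma)e$ are mutually $G$-conjugate. Let $B$ have these eigenvectors, with eigenvalues $1$, $-1$ and $-(1-\delta)$ respectively, and let it vanish on their orthogonal complement. The number $\delta\in(0,1)$ is chosen below. Then $B\in\mathcal B$ and

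$$Be'=-(1-\delta)e'-\frac{\delta\chi}{\gamma}e.$$

With $p_k=(r_2+(-1)^ke)/\sqrt{1+\gamma}$ we obtain a zigzag for which

$$\rho_k=1,\qquad \beta=\frac{1-\gamma}{1+\gamma},\qquad \eta_k=\frac{(-1)^k\chi}{\sqrt{1+\gamma}}e',\qquad N_k=N:=2+\beta^2+\frac{2\chi^2}{(1+\gamma)^2}.$$

We examine $M_0$. The part of $\zeta_k$ orthogonal to $e'$ does not enter (3.1) and is annihilated by (3.2). Write the remaining part as $-u_k\eta_k/N$, and put

$$\omega=\frac{\beta^2}{N},\qquad J=\frac{250}{N(1+\gamma)}.$$

At $\mu=0$, equations (3.1) and (3.2) become

$$t_{k+2}=(2-\omega)t_{k+1}-2t_k-\delta Ju_k,\qquad u_{k+1}=(1-\delta)u_k+t_k-\beta t_{k+1}.$$

The nonzero eigenvalues of $M_0$ are therefore squares of roots of

$$Q(z)=\big(z^2-(2-\omega)z+2\big)(z-1+\delta)+\delta J(1-\beta z).\tag{3.13}$$

In the variable $h=z-1$,

$$Q=(h^2+\omega h+1+\omega)(h+\delta)+\delta J(1-\beta-\beta h).$$

The coefficient of $h^2$ is $\omega+\delta$. The constant term is $\delta(2-2/N)$, since $J(1-\beta)=2\chi^2/(N(1+\gamma)^2)$.

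From $\gamma<1/2500$ we get $\chi^2<0.1$ and $\beta>0.999$, and hence

$$N<3.2,\qquad 0.31<\omega\le\tfrac13,\qquad J\beta>78,\qquad 2-\tfrac2N<\tfrac{11}8.$$

Put $\Lambda=\frac{37}{36}+\frac56\omega\in(1,\frac{47}{36}]$. We make $h=-1/6$ a root by choosing

$$\delta=\frac{\Lambda/6}{\Lambda+J(1-5\beta/6)}<\frac{47/216}{1+13}<\frac1{64}.$$

Then $Q=(h+\frac16)(h^2+\pi_1h+\pi_0)$, where

$$\pi_1=\omega+\delta-\tfrac16\in(0.14,1),\qquad \pi_0=6\delta\big(2-\tfrac2N\big)\in(0,0.13).$$

The first factor gives the root $z=5/6$. The second factor equals

$$z^2-(2-\pi_1)z+(1-\pi_1+\pi_0).$$

Its constant term lies in $(0,1)$, and its values at $z=\pm1$ are positive. Both of its roots therefore lie in the open unit disc.

Thus $M_0$ has spectral radius less than 1. By continuity, so does $M_\mu$ for all small $\mu>0$. Condition (3.7) also holds for small $\mu$, because $c<1/2$. Since $H_*=(I-\mu B)G^{-1}\to G^{-1}$ as $\mu\to0$, the result follows from Lemma 3.2. □

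The last theorem shows that the third dimension is needed for this local statement. The first alternative in its proof is the condition of Dennis and Moré [5].

**Theorem 3.3** *Let $n=2$ and let $f$ be a strictly convex quadratic with Hessian $G$. There is $\varepsilon>0$ such that, for Lebesgue almost every pair $(x_0,H_0)$ with $\|H_0-G^{-1}\|_F<\varepsilon$, Algorithm 2.1 terminates or converges Q-superlinearly.*

*Proof* In two variables every zigzag is planar. At $\mu=0$ we have $\Delta_k=1+\rho_k$, so (3.10) gives

$$D=\Delta_0+\Delta_1\ge4,\qquad T=\omega_0\omega_1-\omega_0\Delta_1-\omega_1\Delta_0.$$

Here $\omega_k\Delta_{k+1}=\beta^2(1+\rho_k)/(2+\beta^2\rho_k)\in[0,1)$, so $|T|<2$. The eigenvalues of $M_0$ are thus complex conjugates of modulus at least 2. For fixed $G$, the parameters $\rho_0$ and $\beta$ range over a compact set. Hence there is $\mu_0\in(0,1)$ such that, for every zigzag and every $\mu\le\mu_0$, both eigenvalues of $M_\mu$ have modulus greater than 1.

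Take $x^*=0$ and put $A_k=I-H_kG$. By (2.2), we can choose $\varepsilon$ so small that, at every iteration, $H_k$ is positive definite, the unit step is accepted, and $A_k$ has spectral radius at most $\mu_0$. In particular $x_k\to0$.

Consider an infinite run, with states $Z_k=([s_k],A_k)$. Let $\Psi$ be the two-step map in these variables. By (2.2), $\|H_k-G^{-1}\|_F$ has a limit $E$, and $A_{k+1}-A_k\to0$. Since $\|H_{k+1}-H_k\|_F^2=2(s_k^TA_ks_k)^2/N(s_k)$, every limit point $([s],A)$ of the states satisfies $s^TAs=0$. There are two kinds of limit points.

If $As=0$, then $\det A=0$.

If $As\neq0$, then $([As],A)$ is also a limit point, by continuity of the iteration. Thus $As\perp s$ and $A^2s\perp As$, so $A^2s$ is a multiple of $s$ and $\operatorname{tr}A=0$. Since $A\ne0$ is diagonalizable with real eigenvalues, $A=\mu B$ for a zigzag with $[p]=[s]$ and $0<\mu\le\mu_0$. Moreover $E=\|AG^{-1}\|_F$ is positive, and $\mu$ is at least a fixed multiple of $E$. Hence $\det A=-\mu^2$ is bounded away from zero over all limit points of this kind.

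As $\det A_{k+1}-\det A_k\to0$, the limit points of $\det A_k$ form an interval. The two kinds therefore cannot both occur.

*Case I*: All limit points satisfy $As=0$. Then $\|A_ks_k\|/\|s_k\|\to0$. Since $x_{k+1}=-(I-A_k)^{-1}A_ks_k$ and $\|s_k\|=O(\|x_k\|)$, the convergence is Q-superlinear.

*Case II*: All limit points come from zigzags. Define

$$F([s],A)=\Big(\frac{s^TAs}{\|s\|^2},\ \operatorname{tr}A\Big).$$

At each limit point $Z$, the derivative of $F$ has rank two, as one sees by varying $s$ and by adding a multiple of $I$ to $A$. The zero set of $F$ near $Z$ is the manifold of Lemma 2.1, written in the variable $A$. Since $F\circ\Psi$ vanishes on this manifold, we have $F\circ\Psi=R\,F$ near $Z$ for a continuous matrix function $R$. By Lemma 3.1, $R(Z)$ is similar to $M_\mu$.

Both eigenvalues of $R(Z)$ lie outside the unit circle. There are consequently an integer $j$ and a neighborhood of $Z$ on which $\|F\circ\Psi^j\|\ge2\|F\|$. For all large $k$, the state $Z_k$ lies in one of these neighborhoods. If $F(Z_k)\ne0$ for such a $k$, repeated use of the inequality makes $\|F\|$ unbounded along the run. This contradicts $F(Z_k)\to0$. Hence $F(Z_k)=0$ for all large $k$.

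For fixed $j$, the components of $F(Z_{2j})$ are rational functions of $(x_0,H_0)$. They do not both vanish identically. Indeed, $R$ is invertible near a zigzag with $\mu\le\mu_0$, so a sufficiently close start with $F(Z_0)\neq0$ has $F(Z_{2j})\ne0$. The pairs leading to Case II thus lie in a countable union of null sets. □

## 4 Numerical examples

The following values come from evaluating the formulae of Sect. 3. They are not the output of computer runs, and the proofs do not depend on them.

*Example 4.1* Let $f(x)=\frac12x^TGx$ with

$$G=\begin{pmatrix}1&-4\\-4&20\end{pmatrix},\qquad H_0=\begin{pmatrix}0.94&-0.015\\-0.015&0.047\end{pmatrix},\qquad x_0=\begin{pmatrix}1\\0.203\end{pmatrix}.$$

Then

$$I-H_0G=\begin{pmatrix}0&4.06\\0.203&0\end{pmatrix}.$$

The steps alternate between the coordinate axes, $H_k=H_0$ for all $k$, and $f(x_{k+1})=0.82418\,f(x_k)$. This is the zigzag of Theorem 3.1 with $b^2=0.8$ and $\mu=1.015\,b$. Formulae (3.10) and (3.11) give $D\approx0.9918$ and $T\approx-1.9868$, so $T^2<4D<4$ and the zigzag is attracting.

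*Example 4.2* Let

$$G=\begin{pmatrix}1&0&0\\0&1/4000&1/4\\0&1/4&500\end{pmatrix},\qquad B=\begin{pmatrix}1&0&0\\0&-1&-100/7\\0&0&-69/70\end{pmatrix}.$$

This is the construction of Theorem 3.2 with $\gamma=1/4000$, $\chi=1/4$ and $\delta=1/70$. The cubic (3.13) has a real root near $0.875$ and two complex roots of modulus about $0.973$. The conclusion of Theorem 3.2 thus holds, although $\lambda_3/\lambda_2$ is only about 500.

**Table 1** Attracting zigzags

| Example | $n$ | $\kappa$ | Ratio of function values | Spectral radius |
|---|---|---|---|---|
| 4.1 | 2 | $108.2$ | $0.82418$ | $0.996$ (of $M_\mu$) |
| 4.2 | 3 | $4.0\times10^6$ | $\mu^2$, for any small $\mu>0$ | $0.946$ (of $M_0$) |

## 5 Conclusion

This article examined the least-change update for the weak secant relation (1.6) when the matrix is not reset. Keeping the matrix does not ensure superlinear convergence, even from almost every initial pair. At a nondegenerate minimizer with Lipschitz Hessian and $\kappa\ge100$, the method has an attracting zigzag whose rate is of the same order as the worst case of steepest descent. With three sufficiently separated eigenvalues, attracting zigzags occur arbitrarily close to the exact inverse Hessian. On quadratics, this local failure first appears in dimension three.

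The constants 100, 23 and 3000 have not been optimized, and we have not estimated the size of the open sets. It remains to determine exactly which Hessians admit attracting zigzags, and whether such a zigzag can be reached on a quadratic from $H_0=I$.

## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1–16 (1959)
2. Armijo, L.: Minimization of functions having Lipschitz continuous first partial derivatives. Pac. J. Math. **16**(1), 1–3 (1966)
3. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**(1), 141–148 (1988)
4. Broyden, C.G., Dennis, J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**(3), 223–245 (1973)
5. Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comput. **28**(126), 549–560 (1974)
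6. Dennis, J.E., Walker, H.F.: Convergence theorems for least-change secant update methods. SIAM J. Numer. Anal. **18**(6), 949–987 (1981)
7. Dennis, J.E., Wolkowicz, H.: Sizing and least-change secant methods. SIAM J. Numer. Anal. **30**(5), 1291–1314 (1993)
8. Greenstadt, J.: Variations on variable-metric methods. Math. Comput. **24**(109), 1–22 (1970)
9. Hirsch, M.W., Pugh, C.C., Shub, M.: Invariant Manifolds. Lecture Notes in Mathematics, vol. 583. Springer, Berlin (1977)
10. Leventhal, D., Lewis, A.S.: Randomized Hessian estimation and directional search. Optimization **60**(3), 329–345 (2011)
11. Li, D., Jiang, X., Hong, M.: Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579 (2026)
12. Lim, K.H., Leong, W.J.: Memoryless quasi-Newton-type methods via some weak secant relations for large-scale unconstrained optimization. J. Inequal. Appl. **2024**, 155 (2024)
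13. Nazareth, J.L.: If quasi-Newton then why not quasi-Cauchy? SIAG/OPT Views News **6**, 11–14 (1995)
14. Zhu, M., Nazareth, J.L., Wolkowicz, H.: The quasi-Cauchy relation and diagonal updating. SIAM J. Optim. **9**(4), 1192–1204 (1999)
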